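# A sharp dilation inequality for singular normal distribution functions and non-symmetric convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\gamma$ be the standard normal distribution and $K$ a closed convex set with $0<\gamma(K)<1$. Let $S$ be a strip, possibly a half-space, with the same measure and the same barycenter under $\gamma$. We prove that $\gamma(tK)\ge\gamma(tS)$ for all $t\ge1$, and that equality for some $t>1$ forces $K$ to be a strip. This removes the symmetry assumption from the S-inequality of Latała and Oleszkiewicz and gives a short new proof of it. As a consequence, the value and the gradient of a normal distribution function at one point yield a sharp lower bound for its value after the covariance matrix is scaled down. The bound depends on neither the dimension nor the rank. It is attained by the two-dimensional singular normal distribution with correlation $-1$.

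**Keywords** Singular normal distributions · S-inequality · Dilation of convex sets · Maximum principle · Stochastic optimization · Probabilistic constraints

## 1 Introduction

A normal random vector in $\mathbb R^m$ with mean $\mu$ and covariance matrix $\Sigma$ can be written as $A\xi+\mu$, where $\Sigma=AA^T$ and $\xi$ has the standard normal distribution $\gamma$ on some $\mathbb R^s$. It is called singular if $\operatorname{rank}\Sigma<m$. Whatever the rank, its distribution function is the measure of a convex polyhedron:

$$\Phi_{\mu,\Sigma}(x)=\gamma(K),\qquad K=\{y\in\mathbb R^s\mid Ay\le x-\mu\}.\tag{1}$$

Singular distributions occur whenever few random data enter many inequalities, as in the design of networks with random demands (Prékopa 1995). Henrion and Römisch (2010) characterized the Lipschitz continuity of these functions, gave a condition for their differentiability, and showed how to calculate values and gradients (see also Henrion and Möller 2012). Their paper ends by pointing to the dependence on the covariance matrix as the next difficulty.

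This suggests a question. Once value and gradient are known at a point, what can be guaranteed after the covariance matrix has changed? The basic case is the passage from $\Sigma$ to $t^{-2}\Sigma$ with $t\ge1$. It amounts to multiplying all safety margins $x-\mu$ by $t$, and it turns $K$ into $tK$. This case is also used to certify very high reliabilities: one calculates at an inflated noise level, where failures are not rare, and extrapolates (Nemirovski and Shapiro 2006; for a recent use of scaling, see Choi et al. 2026).

Two sharp results are available. Let $\Phi$ and $\phi$ be the one-dimensional standard normal distribution function and density. Landau and Shepp (1970) proved that, for convex $K$,

$$\gamma(K)=\Phi(z)\ge\tfrac12\quad\Longrightarrow\quad\gamma(tK)\ge\Phi(tz)\qquad(t\ge1).\tag{2}$$

For convex sets with $K=-K$, the much stronger *S-inequality* holds:

$$\gamma(K)=2\Phi(r)-1\quad\Longrightarrow\quad\gamma(tK)\ge2\Phi(tr)-1\qquad(t\ge1).\tag{3}$$

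It was conjectured by Shepp, verified under additional symmetries by Kwapień and Sawa (1993), and proved by Latała and Oleszkiewicz (1999) through a reduction to the plane and lengthy calculations. Later work on dilations treats other measures (e.g., Fradelizi 2009; Nayar and Tkocz 2014; Tsuji 2023). To our knowledge, no version of (3) for non-symmetric convex sets has been obtained. Yet the polyhedra in (1) are rarely symmetric.

We show that symmetry can be replaced by one number, the length of the first moment of $K$. Every closed convex set with $0<\gamma(K)<1$ determines $-\infty<l<r\le\infty$ by

$$\gamma(K)=\Phi(r)-\Phi(l),\qquad \Big|\int_Ky\,d\gamma(y)\Big|=\phi(l)-\phi(r).\tag{4}$$

Our main result (Theorem 3.1) states that

$$\gamma(tK)\ge\Phi(tr)-\Phi(tl)\qquad(t\ge1),\tag{5}$$

and it identifies the cases of equality. Inequalities (2) and (3) are the two ends of this family. In particular, (3) holds for every convex set with barycenter zero. For the polyhedron (1), the second quantity in (4) equals $(\nabla\Phi_{\mu,\Sigma}^T\,\Sigma\,\nabla\Phi_{\mu,\Sigma})^{1/2}$ wherever the gradient exists. So (5) uses only the value and the gradient (Theorem 3.2).

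The proof does not use (2) or (3). Section 2 establishes the infinitesimal form of (5) by a maximum principle along the heat flow, with convexity entering through Ehrhard's inequality. Section 3 integrates it by a second comparison argument. Heat flow proofs of other Gaussian inequalities are due to Bakry and Ledoux (1996) and Borell (2003). The ideas of estimating derivatives by a maximum principle and of comparing them with a one-dimensional model go back to Li and Yau (1986) and Kröger (1992). Nakamura and Tsuji (2025) replaced symmetry by a barycenter condition in the Gaussian correlation inequality.

## 2 Second moments of truncated normal distributions

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix. For a Borel set $K\subseteq\mathbb R^s$, put

$$v(K):=\int_Ky\,d\gamma(y),\qquad D(K):=\int_K(s-|y|^2)\,d\gamma(y).$$

Differentiation of the density shows that

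$$v(K)=\nabla_x\gamma(K-x)\big|_{x=0},\qquad D(K)=\frac{d}{dt}\gamma(tK)\big|_{t=1}.\tag{6}$$

**Definition 2.1** A closed convex set $K\subseteq\mathbb R^s$ is called proper if $0<\gamma(K)<1$. A strip is a set $\{y\mid l\le\langle e,y\rangle\le r\}$ with $|e|=1$ and $-\infty<l<r\le\infty$. Thus half-spaces count as strips.

For a strip one has $\gamma(K)=p$, $v(K)=qe$ and $D(K)=\Theta$, where, with $a:=\phi(l)$ and $b:=\phi(r)$,

$$p=\Phi(r)-\Phi(l),\qquad q=a-b,\qquad\Theta=rb-la.\tag{7}$$

Here $b=rb=0$ if $r=\infty$. Note that $q$ has the sign of $l+r$. Throughout this section,

$$z:=\Phi^{-1}(p),\qquad\lambda:=z/\phi(z).$$

Three propositions on these quantities prepare the main estimate.

**Proposition 2.1** *The mapping $(l,r)\mapsto(p,q)$ is an analytic diffeomorphism from $\{-\infty<l<r<\infty\}$ onto*

$$\Omega:=\{(p,q)\mid0<p<1,\ |q|<\phi(z)\}.$$

*If $K$ is proper and not a half-space, then $(\gamma(K),|v(K)|)\in\Omega$.*

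*Proof* We have

$$dp=b\,dr-a\,dl,\qquad dq=rb\,dr-la\,dl,\tag{8}$$

so the Jacobian has absolute value $ab(r-l)>0$. Fix $p$ and parametrize the intervals of measure $p$ by $\alpha=\Phi(l)\in(0,1-p)$. Derivatives with respect to $\alpha$ are

$$l'=1/a,\qquad r'=1/b,\qquad a'=-l,\qquad b'=-r,\qquad q'=r-l>0.\tag{9}$$

Hence $q$ increases strictly from $-\phi(z)$ to $\phi(z)$, which proves the first assertion.

Now let $\gamma(K)=p$, $|e|=1$ and $H=\{y\mid\langle e,y\rangle\ge-z\}$. Since $\gamma(H)=p$,

$$\phi(z)-\langle e,v(K)\rangle=\int(1_H-1_K)(\langle e,y\rangle+z)\,d\gamma.$$

The integrand is nonnegative, and it vanishes almost everywhere only if $K=H$. □

**Definition 2.2** The comparison interval of a proper set $K$ is the unique interval $[l,r]$ with $-\infty<l<r\le\infty$ which satisfies (4).

One always has $l+r\ge0$, and $r=\infty$ exactly for half-spaces. By Proposition 2.1, we may regard $\Theta$ as an analytic function of $(p,q)\in\Omega$. It is even in $q$. Subscripts will denote partial derivatives.

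**Proposition 2.2** *One has $\Theta_q=-(l+r)$, so $\Theta(p,\cdot)$ is decreasing for $q\ge0$. Moreover,*

$$\kappa:=-\Theta_{qq}=\frac{a+b}{ab(r-l)}>0,\qquad -\frac{\Theta_q}{q}\le\kappa\quad(q>0),\tag{10}$$

*and*

$$q\Theta_{pq}=2-\kappa\Theta,\qquad q\Theta_{pp}=\Theta_q+\Theta\,\Theta_{pq}.\tag{11}$$

*Proof* We have $d\Theta=(1-r^2)b\,dr-(1-l^2)a\,dl$. Comparison with (8) gives

$$\Theta_p=1+lr,\qquad\Theta_q=-(l+r).$$

The formula for $\kappa$ follows from (9). If $q>0$, then $\log(a/b)=(r^2-l^2)/2$ and the convexity of $y\mapsto1/y$ yield

$$-\frac{\Theta_q}{q}=\frac{2}{r-l}\cdot\frac1{a-b}\int_b^a\frac{dy}{y}\le\frac1{r-l}\Big(\frac1a+\frac1b\Big)=\kappa.$$

By (8), the vector field $-\partial_l-\partial_r$ equals $q\,\partial_p-\Theta\,\partial_q$. It maps $\Theta_q$ to $2$ and $\Theta_p$ to $\Theta_q$, which is (11). □

**Proposition 2.3** *The function $\Gamma:=\Theta-\lambda q^2$ satisfies $\kappa\Gamma\le2$ on $\Omega$, with strict inequality if $q\ne0$.*

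*Proof* From (7) and (10) one calculates

$$\frac2\kappa-\Gamma=\frac{a-b}{a+b}\,E,\qquad E:=la+rb+\lambda(a^2-b^2).$$

By evenness in $q$, it suffices to show that $E>0$ if $q>0$.

Fix $p$ and use the parameter $\alpha$ of (9). Then $q>0$ corresponds to $(1-p)/2<\alpha<1-p$. At the left endpoint, $l=-r$ and $E=0$. At the right endpoint, $l\to-z$ and $r\to\infty$, whence $E\to-z\phi(z)+\lambda\phi(z)^2=0$. It is therefore enough to prove that $E$ is strictly concave in between. By (9),

$$-\tfrac12E''=\frac la+\frac rb+\lambda(r^2-l^2).$$

Since $l+r>0$ and $a>b$,

$$\frac la+\frac rb=\frac{l+r}2\Big(\frac1a+\frac1b\Big)+\frac{r-l}2\Big(\frac1b-\frac1a\Big)\ge\frac{l+r}{\sqrt{ab}}.$$

Jensen's inequality and the concavity of $\log\phi$ give $p\ge(r-l)\sqrt{ab}$. Consequently,

$$-\tfrac12E''\ge(r^2-l^2)\Big(\frac1p+\lambda\Big).$$

The right-hand side is positive, because $\phi(z)+z\Phi(z)=\int_{-\infty}^z\Phi(y)\,dy>0$. □

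We shall use the following result of Ehrhard (1983).

**Theorem 2.1** *For convex sets $K,M\subseteq\mathbb R^s$ of positive measure and $0<\theta<1$,*

$$\Phi^{-1}\big(\gamma(\theta K+(1-\theta)M)\big)\ge\theta\,\Phi^{-1}(\gamma(K))+(1-\theta)\,\Phi^{-1}(\gamma(M)).$$

*In particular, $x\mapsto\Phi^{-1}(\gamma(K-x))$ is concave for every proper $K$.*

We can now prove the infinitesimal form of (5).

**Theorem 2.2** *Let $K$ be a proper set with comparison interval $[l,r]$. Then*

$$D(K)\ge r\phi(r)-l\phi(l).\tag{12}$$

*Equality holds if and only if $K$ is a strip.*

*Proof* Strips give equality by (7). We may therefore assume that $K$ is not a half-space. For $x\in\mathbb R^s$ and $\tau>0$, put $K_{x,\tau}:=(K-x)/\sqrt\tau$ and

$$u:=\gamma(K_{x,\tau}),\qquad v:=\sqrt\tau\,\nabla u,\qquad U:=\tau\nabla^2u,\qquad D:=-\operatorname{tr}U,$$

where derivatives are taken in $x$. Then $v=v(K_{x,\tau})$ and $D=D(K_{x,\tau})$. By Proposition 2.1, the pair $(p,q):=(u,|v|)$ lies in $\Omega$. We evaluate $\Theta,\kappa,\lambda,\Gamma$ at this pair and define

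$$W:=D-\Theta(u,|v|).$$

Since $\Theta$ is analytic and even in $q$, the function $W$ is smooth, also where $v=0$. The claim (12) is $W(0,1)\ge0$.

*Step 1: a differential inequality for $W$.* Let $\mathcal L:=2\tau\partial_\tau-\tau\Delta$. The heat equation gives

$$\mathcal Lu=0,\qquad\mathcal Lv=v,\qquad\mathcal LD=2D.$$

At a given point write $v=qe$ with $|e|=1$, choosing $e$ arbitrarily if $q=0$. The Hessian of $\Theta(p,|\cdot|)$ at $v$ is

$$-\kappa\,ee^T+\frac{\Theta_q}{q}(I-ee^T),$$

to be read as $-\kappa I$ if $q=0$. By (10), it is bounded below by $-\kappa I$. Since $\sqrt\tau\,\nabla v=U$, the chain rule and (11) yield

$$\begin{aligned}\mathcal L\,\Theta(u,|v|)&\le q\Theta_q-q^2\Theta_{pp}-2q\Theta_{pq}\langle e,Ue\rangle+\kappa\|U\|^2\\&=-(2-\kappa\Theta)\big(\Theta+2\langle e,Ue\rangle\big)+\kappa\|U\|^2.\end{aligned}\tag{13}$$

By Theorem 2.1, the matrix

$$N:=-\tau\,\phi(\Phi^{-1}(u))\,\nabla^2\big(\Phi^{-1}(u)\big)=-U-\lambda q^2ee^T$$

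is positive semidefinite. Hence $\sigma:=\operatorname{tr}N-\langle e,Ne\rangle\ge0$ and $\|N\|\le\operatorname{tr}N$. Using $\operatorname{tr}N=D-\lambda q^2$, we obtain $\langle e,Ue\rangle=\sigma-D$ and

$$\|U\|^2=\|N\|^2+2\lambda q^2(\operatorname{tr}N-\sigma)+\lambda^2q^4\le D^2-2\lambda q^2\sigma.$$

Substitution into (13) gives

$$\begin{aligned}\mathcal LW&\ge2D+(2-\kappa\Theta)(\Theta-2D+2\sigma)-\kappa(D^2-2\lambda q^2\sigma)\\&=-W(2+\kappa W)+2\sigma(2-\kappa\Gamma).\end{aligned}\tag{14}$$

The last term is nonnegative by Proposition 2.3. Moreover, $W=\operatorname{tr}N-\Gamma\ge-\Gamma$, so the same proposition gives $2+\kappa W\ge0$. Therefore

$$\mathcal LW\ge0\quad\text{wherever }W<0.\tag{15}$$

*Step 2: the maximum principle.* Under $\gamma$, the function $s-|y|^2$ has mean zero and variance $2s$. The Cauchy–Schwarz inequality, applied in dimensions $s$ and $1$, shows that

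$$|W|\le(\sqrt{2s}+\sqrt2)\sqrt{u(1-u)}.\tag{16}$$

In particular, $W$ is bounded. Fix $0<\tau_0\le1/2$ and $\varepsilon>0$, and put $W^-:=\max\{-W,0\}$. On $\mathbb R^s\times[\tau_0,1]$ define

$$h(x,\tau):=\mathbb E\,W^-(x+\sqrt{\tau-\tau_0}\,\xi,\tau_0),\qquad Y:=W+h+\varepsilon\big(|x|^2+(s+1)\tau\big).$$

The function $h$ is continuous and nonnegative, and $\mathcal Lh=0$ for $\tau>\tau_0$. Furthermore, $Y(\cdot,\tau_0)>0$, and $Y\to\infty$ uniformly in $\tau$ as $|x|\to\infty$.

If $Y$ took a negative value, it would attain a negative minimum at a point with $\tau>\tau_0$, where $\mathcal LY\le0$. But $W<0$ at that point, so (15) gives $\mathcal LY\ge2\varepsilon\tau>0$. This contradiction shows that $Y\ge0$. Letting $\varepsilon\to0$, we find

$$W(0,1)\ge-h(0,1)\ge-2^{s/2}\int W^-(x,\tau_0)\,d\gamma(x).$$

As $\tau_0\to0$, one has $u(x,\tau_0)\to1_K(x)$ outside the null set $\partial K$. By (16) and dominated convergence, the integral tends to zero. This proves (12).

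*Step 3: equality.* Applying (12) to the sets $K_{x,\tau}$ shows that $W\ge0$ everywhere. Suppose that $W(0,1)=0$. By (14), $\mathcal LW+cW\ge0$ with the continuous nonnegative coefficient $c=2+\kappa W$. The strong parabolic maximum principle (Protter and Weinberger 1967, Chap. 3) says that a nonnegative solution of such an inequality which vanishes at one point vanishes identically up to that time. Thus $W=0$ on $\mathbb R^s\times(0,1]$.

Now (14) and the strict part of Proposition 2.3 force $\sigma=0$ on the nonempty open set $\{x\mid v(x,1)\ne0\}$. There $N$, and hence $U$, is a multiple of $ee^T$. The derivative of $e=v/|v|$ is $(I-ee^T)U/|v|=0$, so $e$ is constant on some ball.

Since $u(\cdot,1)$ is analytic, it depends only on $\langle e,x\rangle$ on all of $\mathbb R^s$. Convolution with the normal density is injective on $L^\infty$. Hence $K$ is invariant under translations orthogonal to $e$, and so it is a strip. □

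In probabilistic terms, conditioning on a strip removes the least total variance.

**Corollary 2.1** *If $K$ is proper with comparison interval $[l,r]$, then*

$$s-\operatorname{tr}\operatorname{Cov}(\xi\mid\xi\in K)\ge1-\operatorname{Var}(\xi_1\mid l\le\xi_1\le r).$$

*Proof* With the notation (7), the two sides are $D(K)/p+q^2/p^2$ and $\Theta/p+q^2/p^2$. □

## 3 Dilation of convex sets and singular normal distribution functions

For symmetric $K$, all dilates have first moment zero, and (12) is an ordinary differential inequality for $\gamma(tK)$. In general, (12) involves $|v(tK)|$, for which we have no equation. We overcome this by treating all translates of $K$ at once. The initial estimate is a shift inequality of the type studied by Kuelbs and Li (1998).

**Proposition 3.1** *Let $K$ be proper with comparison interval $[l,r]$, where $r<\infty$. Then, for all $|e|=1$ and $\delta\ge0$,*

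$$\gamma(K+\delta e)\ge\Phi(r+\delta)-\Phi(l+\delta).$$

*Proof* Put $S:=\{y\mid l\le\langle e,y\rangle\le r\}$ and $\psi(y):=\exp(-\delta\langle e,y\rangle-\delta^2/2)$. Let $\chi(y)=c_0-c_1\langle e,y\rangle$ agree with $\psi$ on $\partial S$. Then $c_1\ge0$, and by convexity $\psi\le\chi$ on $S$ and $\psi\ge\chi$ outside $S$. Hence, by (4),

$$\begin{aligned}\gamma(K+\delta e)-\gamma(S+\delta e)&=\int(1_K-1_S)\psi\,d\gamma\ge\int(1_K-1_S)\chi\,d\gamma\\&=c_1\big(|v(K)|-\langle e,v(K)\rangle\big)\ge0.\qquad\square\end{aligned}$$

The main result includes shifts as well as dilations.

**Theorem 3.1** *Let $K\subseteq\mathbb R^s$ be closed and convex with $0<\gamma(K)<1$, and let $[l,r]$ be its comparison interval. Then, for all $t\ge1$ and $x\in\mathbb R^s$,*

$$\gamma(t(K-x))\ge\Phi\big(t(r+|x|)\big)-\Phi\big(t(l+|x|)\big).\tag{17}$$

*If equality holds for some $t>1$ and some $x$, then $K$ is a strip. For the strip $\{y\mid l\le\langle e,y\rangle\le r\}$, equality holds for all $t\ge1$ and $x=-\delta e$, $\delta\ge0$.*

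*Proof* The last assertion and the case of a half-space are immediate. So let $r<\infty$, and define

$$f(x,t):=\gamma(t(K-x)),\qquad g(\delta,t):=\Phi(t(r+\delta))-\Phi(t(l+\delta)).$$

Since $l+r\ge0$, we have $g_\delta<0$ for $\delta>0$. By (6), Theorem 2.2 and (7),

$$tf_t\ge\Theta(f,|\nabla f|/t),\qquad tg_t=\Theta(g,|g_\delta|/t).\tag{18}$$

Fix $\varepsilon>0$ and $T>1$. We claim that

$$f(x,t)>g(|x|+\varepsilon t,t)\qquad\forall x\in\mathbb R^s,\ t\in[1,T].\tag{19}$$

For $t=1$, this follows from Proposition 3.1.

Next, we verify (19) for large $|x|$. For every unit vector $e$, the set

$$K_e:=\{y\in K\mid\langle e,y\rangle<l+\varepsilon/2\}$$

has positive measure. Otherwise $\gamma(K+\delta e)\le1-\Phi(l+\delta+\varepsilon/2)$, which contradicts Proposition 3.1 for large $\delta$. With $\phi_s$ denoting the density of $\gamma$, continuity in $e$ gives

$$c:=\min_{|e|=1}\int_{K_e}\phi_s(Ty)\,dy>0.$$

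For $t\in[1,T]$ and $\delta\ge|l|$, we then have

$$f(-\delta e,t)=t^s\int_K\phi_s(t(y+\delta e))\,dy\ge c\exp\big(-t^2\delta^2/2-t^2\delta(l+\varepsilon/2)\big),$$

whereas

$$g(\delta+\varepsilon t,t)\le1-\Phi(t(l+\delta+\varepsilon))\le\exp\big(-t^2\delta^2/2-t^2\delta(l+\varepsilon)\big).$$

The ratio of the two bounds is at least $c\exp(\varepsilon\delta/2)$. Hence (19) holds outside a compact subset of $\mathbb R^s\times[1,T]$.

If (19) fails, there is therefore a first time $t_0\in(1,T]$ at which equality occurs, say at $x_0$. Put $\delta_0:=|x_0|+\varepsilon t_0$. In what follows, $f$ and its derivatives are evaluated at $(x_0,t_0)$, and $g$ and its derivatives at $(\delta_0,t_0)$. Then

$$f=g,\qquad f_t\le g_t+\varepsilon g_\delta<g_t.$$

Moreover, for all $x$,

$$f(x,t_0)\ge g(|x|+\varepsilon t_0,t_0)\ge g(\delta_0+|x-x_0|,t_0),$$

with equality at $x_0$. This implies $|\nabla f|\le|g_\delta|$, also if $x_0=0$. By (18) and the monotonicity in Proposition 2.2,

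$$t_0f_t\ge\Theta(f,|\nabla f|/t_0)\ge\Theta(g,|g_\delta|/t_0)=t_0g_t.\tag{20}$$

This contradicts $f_t<g_t$ and proves (19). Letting $\varepsilon\to0$ gives (17).

Finally, suppose that equality holds in (17) at $(x_0,t_0)$ with $t_0>1$. Then $f_t=g_t$ there, and the derivation of (20) applies with $\varepsilon=0$. Thus $t_0(K-x_0)$ satisfies (12) with equality, and $K$ is a strip by Theorem 2.2. □

For fixed $p=\gamma(K)$, the bound in (17) is nonincreasing in $q=|v(K)|$. Indeed, with $\delta=|x|$, its derivative with respect to the parameter in (9) is

$$t\left(\frac{\phi(t(r+\delta))}{\phi(r)}-\frac{\phi(t(l+\delta))}{\phi(l)}\right)\le0,$$

because $t^2\big((r+\delta)^2-(l+\delta)^2\big)\ge r^2-l^2$. So an upper estimate of $q$ suffices in applications. The largest possible value $q=\phi(z)$ returns (2).

The value $q=0$ leads to a statement that is invariant under translations. For a nonempty convex set $K$, define $\varrho(K)\in[0,\infty]$ by

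$$2\Phi(\varrho(K))-1=\sup_x\gamma(K-x).$$

The right-hand side is the best probability that can be reached by adjusting the mean.

**Corollary 3.1** *For all nonempty convex sets $K,M\subseteq\mathbb R^s$ and $t\ge1$,*

$$\varrho(tK)\ge t\varrho(K),\qquad\varrho(K+M)\ge\varrho(K)+\varrho(M).\tag{21}$$

*If $K$ is proper, $v(K)=0$ and $\gamma(K)=2\Phi(r)-1$, then*

$$\gamma(tK)\ge2\Phi(tr)-1\quad(t\ge1),\qquad\gamma(tK)\le2\Phi(tr)-1\quad(0<t\le1).$$

*Proof* For (21), approximation from inside allows us to assume that the sets are compact. We may also assume that $\varrho(K),\varrho(M)>0$, the other cases being trivial. The supremum defining $\varrho(K)$ is then attained at some $x$, and $v(K-x)=0$ by (6). The comparison interval of $K-x$ is $[-\varrho(K),\varrho(K)]$, so Theorem 3.1 gives the first inequality.

Put $\theta:=\varrho(K)/(\varrho(K)+\varrho(M))$. By the first inequality, both $K/\theta$ and $M/(1-\theta)$ have a translate of measure at least $2\Phi(\varrho(K)+\varrho(M))-1$. Theorem 2.1, applied to these translates, gives the second inequality.

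Now let $v(K)=0$. The estimate for $t\ge1$ is Theorem 3.1. By (6) and Theorem 2.1, $x=0$ maximizes $\gamma(K-x)$, so $\varrho(K)=r$. For $t\le1$, (21) then gives $\varrho(tK)\le tr$. □

If $v(K)\neq0$, inequality (5) need not reverse for $t<1$. A quadrant in the plane is invariant under dilations, while its comparison interval is bounded, so that $\Phi(tr)-\Phi(tl)\to0$ as $t\to0$.

We return to distribution functions. The notation $\Sigma'\preceq\Sigma$ means that $\Sigma-\Sigma'$ is positive semidefinite.

**Theorem 3.2** *Let $\Sigma=AA^T$ have arbitrary rank, and let $x\in\mathbb R^m$ satisfy $0<\Phi_{\mu,\Sigma}(x)<1$. Let $[l,r]$ be the comparison interval of the polyhedron $K$ in (1).*

*(i) If $\Phi_{\mu,\Sigma}$ is differentiable at $x$ with gradient $d$, then $l$ and $r$ are determined by*

$$\Phi(r)-\Phi(l)=\Phi_{\mu,\Sigma}(x),\qquad\phi(l)-\phi(r)=\sqrt{d^T\Sigma d},$$

*and $\langle d,x-\mu\rangle\ge r\phi(r)-l\phi(l)$.*

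*(ii) Let $t\ge1$, $\mu'=\mu+Aw$ with $|w|\le\delta$, and $\Sigma'=t^{-2}\Sigma$. Then, without any differentiability assumption,*

$$\Phi_{\mu',\Sigma'}(x)\ge\Phi(t(r+\delta))-\Phi(t(l+\delta)).\tag{22}$$

*(iii) If the right-hand side of (22) is at least $1/2$, then (22) holds for every covariance matrix $\Sigma'\preceq t^{-2}\Sigma$.*

*Proof* One has $\gamma(K-y)=\Phi_{\mu,\Sigma}(x-Ay)$ and $\gamma(tK)=\Phi_{\mu,\Sigma}(\mu+t(x-\mu))$. By (6), $v(K)=-A^Td$ and $D(K)=\langle d,x-\mu\rangle$. So (i) follows from Theorem 2.2.

In (ii), the left-hand side equals $\gamma(M)$ with $M:=t(K-w)$. Theorem 3.1 applies, and its bound decreases with the length of the shift.

For (iii), write $\Sigma'=t^{-2}ACA^T$ with $0\preceq C\preceq I$, and let $\gamma_C$ be the centered normal distribution with covariance matrix $C$. We need to show that $\gamma_C(M)\ge\gamma(M)$, given $\gamma(M)\ge1/2$. This is a standard consequence of Ehrhard's inequality.

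Assume first that $C$ is regular. By Theorem 2.1 and a linear change of variables, $k(y):=\Phi^{-1}(\gamma_C(M-y))$ is concave. It is also finite and smooth. If $\zeta$ has distribution $\gamma_{I-C}$, then

$$\gamma(M)=\mathbb E\,\Phi(k(\zeta))\le\mathbb E\,\Phi\big(k(0)+\langle\nabla k(0),\zeta\rangle\big)=\Phi\left(\frac{k(0)}{\sqrt{1+\operatorname{Var}\langle\nabla k(0),\zeta\rangle}}\right).$$

Hence $k(0)\ge0$ and $\gamma(M)\le\Phi(k(0))=\gamma_C(M)$. For singular $C$, apply this to $(1-\varepsilon)C+\varepsilon I$ and let $\varepsilon\to0$. Since $M$ is closed, the lower bound is preserved under weak convergence. □

The bounds cannot be improved for any comparison interval. For $r<\infty$, take $\mu=0$, $x=(r,-l)^T$ and

$$\Sigma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}=AA^T\quad\text{with }A=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Then $K=[l,r]$, and equality holds in (i) and, with $w=-\delta$, in (ii). This is the third of the rank-one examples in Henrion and Römisch (2010). For $r=\infty$, the one-dimensional normal distribution gives equality.

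To illustrate the gain, consider $m\ge3$ centered normal variables with unit variances and all correlations equal to $-1/(m-1)$. Choose $x=(c,\dots,c)^T$ such that $\Phi_{0,\Sigma}(x)=0.8$. With $s=m-1$, the set $K$ is a regular simplex centered at the origin, so (3) in its symmetric form does not apply. After tripling the margins, (2) bounds the violation probability by about $5.8\cdot10^{-3}$. Since $v(K)=0$, Theorem 3.2 bounds it by

$$2\big(1-\Phi(3\,\Phi^{-1}(0.9))\big)\approx1.2\cdot10^{-4},$$

for every $m$.

Theorem 3.1 also covers constraints $P(A(x)\xi\le h(x))\ge p$ with a decision-dependent matrix, since the admissible realizations of $\xi$ form a closed convex set for each decision. No constraint qualification is needed. Both $\gamma(K)$ and $v(K)$ are expectations and can be estimated from the same sample.

The results do not give the partial derivatives with respect to individual entries of $\Sigma$. They bound the derivative along the ray through $\Sigma$ and the effect of a finite decrease of $\Sigma$. The proofs use normality in an essential way, and we make no claim for other quasi-concave distributions.
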